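# Pairwise distortions determine the optimal quantization error and the latent dimension of log-concave sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise distortion distribution (PDD) was proposed as a way to predict the distortion and the latent dimension of a compressor before training it. So far it has been shown to bound random codebooks from below and to bound asymptotic dimensions. We prove that both predictions are correct for every log-concave source and every norm, with constants that do not depend on the dimension, the norm or the rate. The PDD bound for $L$ random codewords is comparable to the distortion of the *optimal* codebook of the *same* size $L$, and to Shannon's distortion-rate function. The log-log slope of the PDD at scale $r$ is comparable to the intrinsic dimension of the source at that scale. Consequently, the closest pair among $n$ samples predicts the error of the best codebook with $n^2$ codewords.

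## 1. Introduction

A compressor's bit budget and latent dimension are usually found by training many models. Nuzman, Chae, Mestav and Mitra [1] suggested reading both from the law of the distortion between two independent samples, which generalizes the correlation integral of [2]. They showed that an integral $\Psi_L$ of this law is a lower bound on the distortion of $L$ codewords drawn from the source. They then used $\Psi_L$ experimentally to predict the error of trained autoencoders. That use requires $\Psi_L$ to match the *best* code, from both sides and at finite rate.

Chen, Nuzman and Jalali [3] added an upper bound for random codebooks, based on a different statistic, and ordered the associated asymptotic dimensions. For Gaussian measures, small-ball probabilities are linked to metric entropy in [4] and to quantization in [5,6]. The two-sided results there are asymptotic and assume regular decay. For log-concave sources, [7] bounds the rate-distortion function with a gap that grows with the ambient dimension.

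In this paper, we show that $\Psi_L$ and the optimal distortion agree up to a constant for all log-concave sources, all norms and all $L\ge2$. The class contains the Gaussian sources, the uniform laws on convex bodies, and every density $e^{-V}$ with $V$ convex. We also identify the slope of the PDD with a doubling dimension. Under squared error it gives the number of latent coordinates that a Lipschitz autoencoder needs.

The main difficulty is to lose nothing in the rate. Covering estimates of dual Sudakov type, as conjectured in [8], use $L^C$ codewords in place of $L$. Even on the line, this changes the error from $L^{-1}$ to $L^{-1/C}$. We first prove such an estimate as a tool. We then apply it to the *difference* of two nearby samples, inside a self-improving inequality that removes the loss (Proposition 2).

The proof relies on the recently established logarithmic Brunn–Minkowski inequality [9]. One auxiliary step, Lemma 3, is a comparison of weak and strong moments. Zhang [10] proved Latała's conjecture on such comparisons using entropy and mutual information. We prove the variant we need and claim no priority for it.

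## 2. Background

Throughout, $X\sim P$ has a log-concave density on $\mathbb R^N$, and $X_1,X_2,\dots$ are independent copies. The norm $\|\cdot\|$ is arbitrary, with closed unit ball $B$. The distortion is $\|x-y\|^\nu$ with $\nu\ge1$. Logarithms are natural. The letter $C$ denotes universal constants, and $C_\nu$ depends only on $\nu$.

**Definition 1 (PDD and PDD bound [1]).** Let $F(r)=\Pr[\|X_1-X_2\|\le r]$. The PDD is $u\mapsto F(u^{1/\nu})$, and the PDD bound is
$$\Psi_L=\int_0^\infty\big(1-F(u^{1/\nu})\big)^L\,du .$$

Let $D_L$ be the least mean distortion of a codebook with $L$ points. Let $D(R)=\inf\{\mathbb E\|X-Z\|^\nu: I(X;Z)\le R\}$ be the distortion-rate function, so that $D(\log L)\le D_L$.

We use the Prékopa–Leindler inequality, the variational inequality $\mathbb E_Qg\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$, and the following four theorems.

**(A) Dilation [11,12].** If $\sigma$ is a log-concave probability measure, $K$ is symmetric and convex, and $s\ge1$, then $1-\sigma(sK)\le(1-\sigma(K))^{(s+1)/2}$. For the law of $X_1-X_2$ this gives
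$$1-F(sr)\le e^{-sF(r)/2},\qquad s\ge1. \tag{1}$$

**(B) Displacement convexity [13].** Let $Q_0,Q_1$ have bounded densities with respect to $P$, and let $\lambda\in[0,1]$. There is a coupling $(Y_0,Y_1)$ for which the law $Q_\lambda$ of $(1-\lambda)Y_0+\lambda Y_1$ satisfies
$$\mathrm{KL}(Q_\lambda\|P)\le(1-\lambda)\mathrm{KL}(Q_0\|P)+\lambda \mathrm{KL}(Q_1\|P).$$

**(C) Logarithmic Brunn–Minkowski inequality** (conjectured in [14], proved in [9]). Let $K_0,K_1$ be origin-symmetric convex bodies with support functions $h_0,h_1$. The body
$$\{x:\langle\theta,x\rangle\le h_0(\theta)^{1-\lambda}h_1(\theta)^\lambda\ \text{ for all }\theta\}$$
has volume at least $|K_0|^{1-\lambda}|K_1|^\lambda$.

**(D) Slicing [15].** A log-concave density on $\mathbb R^n$ with identity covariance is bounded by $C^n$. This is used only in Corollary 1(ii).

## 3. PDD-based characterization

**Definition 2 (Pairwise radius and dimensions at a scale).** For $L\ge2$, define $r_L$ by $F(r_L)=1/L$. The *pairwise dimension at scale* $r$ is
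$$d(r)=\log F(r)-\log F(r/e).$$
The *doubling dimension at scale* $r$, written $k(r)$, is the infimum of the numbers $k$ for which some Borel set $A$ with $P(A)\ge1/2$ has the following property. For every $s\ge r$, the part of $A$ in any ball of radius $s$ can be covered by at most $e^k$ balls of radius $s/2$.

**Theorem 1 (Distortion).** For every log-concave source, every norm and every integer $L\ge2$,
$$(r_L/32)^\nu\le D(\log L)\le D_L\le C_\nu r_L^\nu,\qquad \tfrac14r_L^\nu\le\Psi_L\le C_\nu r_L^\nu .$$
In particular, $\Psi_L$, $D_L$ and $D(\log L)$ agree up to factors depending only on $\nu$.

**Theorem 2 (Dimension).** For every log-concave source, every norm and every $r>0$,
$$k(Cr)\le C\,(1+d(r)),\qquad d(4r)\le 21\,k(r)+5 .$$

### 3.1 Interpolation lemmas

Write $\pi(A,t)=\Pr[(X_1+X_2)/2\in A,\ \|X_1-X_2\|\le t]$. The first lemma interpolates the position of a pair arithmetically and its distance geometrically. The passage from volumes to measures through level sets follows Saroglou [16].

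**Lemma 1.** For convex sets $A_0,A_1$, radii $t_0,t_1>0$ and $\lambda\in(0,1)$,
$$\pi\big((1-\lambda)A_0+\lambda A_1,\ t_0^{1-\lambda}t_1^\lambda\big)\ge\pi(A_0,t_0)^{1-\lambda}\pi(A_1,t_1)^\lambda .$$

*Proof.* Take the density $f$ of $P$ upper semicontinuous. The midpoint and the difference of $X_1,X_2$ have joint density $\varphi(w,v)=f(w+v/2)f(w-v/2)$, which is log-concave and even in $v$. Hence the sets
$$K(w,u,\tau)=\{v:\varphi(w,v)\ge e^u,\ \|v\|\le e^\tau\}$$
are compact, convex and symmetric.

Take two of them with positive volume and form the body in (C). It lies in their Minkowski combination, so it satisfies the first constraint at the interpolated parameters. It also satisfies the second, since $h_i\le e^{\tau_i}h_B$. Thus $|K(w,u,\tau)|$ is log-concave in $(w,u,\tau)$. Now apply Prékopa–Leindler to
$$\pi(A,e^\tau)=\int_A\int_{\mathbb R}e^u\,|K(w,u,\tau)|\,du\,dw .\qquad∎$$

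Taking $A_0=A_1=\mathbb R^N$ shows that $\log F(e^\tau)$ is concave in $\tau$. So $d$ is nonincreasing, and
$$F(t)\le F(r)\,(t/r)^{d(r)},\qquad t\ge r. \tag{2}$$

**Lemma 2.** Let $U$ be discrete. Suppose joint laws of $(U,Y_0)$ and $(U,Y_1)$ are given, where $Y_i\sim Q_i$ and $dQ_i/dP$ is bounded. Let $\lambda_0,\lambda_1>0$ sum to one. These variables can be realized together with $\tilde Y_i\sim Q_i$ so that $\lambda_0\tilde Y_0+\lambda_1\tilde Y_1=\lambda_0Y_0+\lambda_1Y_1$ and
$$I(U;\tilde Y_0,\tilde Y_1)\le\sum_{i=0,1}\lambda_i\big(I(U;Y_i)+\mathrm{KL}(Q_i\|P)\big).$$

*Proof.* For each value of $U$, couple the conditional laws of $Y_0$ and $Y_1$ by (B), and put $W=\lambda_0Y_0+\lambda_1Y_1$. Then
$$I(U;W)\le\mathbb E\,\mathrm{KL}(P_{W|U}\|P)\le\sum_i\lambda_i\,\mathbb E\,\mathrm{KL}(P_{Y_i|U}\|P),$$
and the last sum equals the stated bound. Draw $(\tilde Y_0,\tilde Y_1)$ from the conditional law of $(Y_0,Y_1)$ given $W$, using fresh randomness. Data processing finishes the proof. ∎

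**Lemma 3.** Let $Q_0,Q_1$ have bounded densities with respect to $P$, with $\mathrm{KL}(Q_i\|P)\le q$ for some $q>0$. Let $Q_0$ have mean zero. For every norm $g$,
$$\mathbb E_{Q_1}g\le2\,\mathbb E_{Q_0}g+\sup\mathbb E\,g(\mathbb E[Y|U]),$$
where the supremum is over $Y\sim Q_1$ and finite-valued $U$ with $I(U;Y)\le4q$.

*Proof.* Fix $\delta>0$. Choose finitely many $\theta_u$ in the dual unit ball of $g$ with $\mathbb E_{Q_1}\max_u\langle\theta_u,Y\rangle\ge\mathbb E_{Q_1}g-\delta$. Let $U$ have the law of the maximizing index. Let $G_i(I)$ be the supremum of $\mathbb E\langle\theta_U,Y_i\rangle$ over couplings of $U$ with $Y_i\sim Q_i$ having information at most $I$.

Lemma 2 with equal weights preserves $Y_0+Y_1$. Therefore
$$G_1(I_1)+G_0(I_0)\le G_1(I)+G_0(I),\qquad I=\tfrac12(I_0+I_1)+q .$$
Put $a_j=G_1(2jq)$ and $b_j=G_0(2jq)$. The choice $I_1=2(j+1)q$, $I_0=2(j-2)q$ gives
$$a_{j+1}-a_j\le b_j-b_{j-2},\qquad j\ge2 .$$
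Since $0\le b_j\le\mathbb E_{Q_0}g$, summing gives $a_n\le a_2+2\,\mathbb E_{Q_0}g$. For large $n$ the information constraint is void, so $a_n\ge\mathbb E_{Q_1}g-\delta$. Finally, $a_2$ is at most the stated supremum. ∎

### 3.2 Connection between PDD and typical balls

For a general source, $F(r)$ may be due to a few atypically heavy balls. We show that log-concavity excludes this, first with a loss in the rate and then without.

**Proposition 1.** Suppose that $P$ is symmetric, $q\ge4$ and $P(rB)\ge e^{-q}$. Then some family of at most $e^{5q}$ balls of radius $12000\,r$ covers probability at least $1-e^{-q}$.

*Proof. Step 1: reduction to a convex set.* For a unit vector $\theta$, let
$$S_\theta(x)=-\log P\{y:\langle\theta,y\rangle\ge\langle\theta,x\rangle\}.$$
This function is convex, $S_\theta(0)=\log2$, and $S_\theta(X)$ is a standard exponential variable. The set $T=\{x:S_\theta(x)\le q/2\text{ for all }\theta\}$ is compact, convex and symmetric. Let $g$ be the norm with unit ball $T+rB$.

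Suppose $Q$ has mean $z$ and $\mathrm{KL}(Q\|P)=\kappa$. Jensen's inequality and the variational inequality give $S_\theta(z)\le2\kappa+2\log2$. With $\alpha=3+8\kappa/q$, convexity gives $S_\theta(z/\alpha)\le q/4+\log2\le q/2$. Hence $g(z)\le3+8\kappa/q$.

If $P(g>45)\ge e^{-q}$, apply Lemma 3 with $Q_1=P(\cdot\mid g>45)$ and $Q_0=P(\cdot\mid rB)$. The conditional laws of $Y$ given $U$ have average divergence at most $5q$ from $P$. So $\mathbb E_{Q_1}g\le2+3+40=45$, a contradiction. Thus
$$P\big(45(T+rB)\big)\ge1-e^{-q}. \tag{3}$$

*Step 2: improving a cover.* Call $(R,t)$ *good* if $t\ge r$ and at most $e^R$ balls of radius $t$ cover probability at least $1-e^{-q}$. Given a good pair, put
$$R'=2q+R/2,\qquad s=t^{1/4}r^{3/4},\qquad K=\{x:P(x+2sB)\ge e^{-R'}\}.$$
The set $K$ is compact and convex.

Let $H$ be a closed half-space meeting $T$. Then $P(H)\ge e^{-q/2}\ge2e^{-q}$, so some ball of the cover meets $H$ in probability at least $e^{-q-R}$. Hence $\pi(H,2t)\ge e^{-2q-2R}$. Also $\pi(rB,2r)\ge e^{-2q}$. By Lemma 1,
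$$\pi\big(\tfrac14H+\tfrac34rB,\ 2s\big)\ge e^{-R'} .$$
On this event $X_1\in\frac14H+2sB$ and $X_2\in X_1+2sB$. Conditioning on $X_1$ shows that $K$ meets $\frac14H+2sB$.

So the compact convex set $4K+8sB$ meets every closed half-space that meets $T$. By separation, it contains $T$.

A subset of $K$ with pairwise distances greater than $4s$ has at most $e^{R'}$ points. Hence $K$ is covered by at most $e^{R'}$ balls of radius $4s$, and $T+rB$ by as many balls of radius $25s$. By (3), the pair $(R',1125s)$ is good.

Starting from any good pair, the iterates converge to $(4q,\,1125^{4/3}r)$, and $1125^{4/3}<12000$. ∎

**Lemma 4.** Let $\sigma$ have an even log-concave density, with $\sigma(rB)=e^{-\Delta}$. Let $V$ satisfy $\mathrm{KL}(P_V\|\sigma)\le\kappa<\infty$. There is a discrete function $\hat V$ of $V$ with $\|V-\hat V\|\le12000\,r$ almost surely and $H(\hat V)\le12(\kappa+\Delta+3)$.

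*Proof.* Put $q=\Delta+4$. For each $j\ge1$, take the cover of Proposition 1 for $\sigma$ with parameter $jq$. Let $J$ index the first cover containing $V$, and let $\hat V$ be the center of a ball of that cover containing $V$.

Since $\sigma(J>j)\le e^{-jq}$, we have $\mathbb E_\sigma e^{q(J-1)/2}\le2$. The variational inequality gives $q\,\mathbb E(J-1)\le2\kappa+2\log2$. Using $H(J)\le\mathbb EJ$,
$$H(\hat V)\le H(J)+5q\,\mathbb EJ\le6q\,\mathbb EJ\le12(\kappa+\Delta+3).\qquad∎$$

Let $m(r)=\max_xP(x+rB)$, so that $m(r)\ge F(r)$. The next result is the key step. It is a finite-resolution analogue of the bound $h(X)\le-\log\|f\|_\infty+N$ for log-concave densities [17], with $d(r)$ in place of $N$.

**Proposition 2.** Let $P(A)\ge e^{-a}$ and $r>0$. There is a ball $B'$ of radius $35000(1+a)r$ with
$$P(B'\mid A)\ge e^{-2-d(r)}\,m(r).$$

*Proof.* Put
$$\epsilon=\frac{10^{-4}}{1+a},\qquad u=\frac{3.5\,r}{\epsilon},\qquad \ell=-\log m(r),\qquad \Delta=\log\frac{F(2u)}{F(r)} .$$
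Call $(Y,Z)$ *admissible* if $Y\sim P(\cdot\mid A)$, $Z$ is discrete, and $\|Y-Z\|\le u$ almost surely. Let $R$ be the infimum of $I(Y;Z)$ over admissible pairs. It is finite, because a lattice quantization of $Y$ has finite entropy. Fix an admissible pair with information $I$. We construct another one from it.

*Step 1: refine the description.* Let $Y'$ be a conditionally independent copy of $Y$ given $Z$, and put $V=Y-Y'$. Then $I(Y;Y')\le I$ and $\|V\|\le2u$.

Let $\sigma$ be the law of $X_1-X_2$ conditioned on $\|X_1-X_2\|\le2u$. It is even and log-concave, and $\sigma(rB)=e^{-\Delta}$. The law of $(Y,Y')$ has divergence at most $I+2a$ from $P\otimes P$, and it is carried by the conditioning event. Hence
$$\mathrm{KL}(P_V\|\sigma)\le I+2a+\log F(2u)\le(I-\ell)+\Delta+2a .$$
Only the excess $I-\ell$ appears on the right, so the factor 12 in Lemma 4 will not multiply the rate itself.

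Take $\hat V$ from Lemma 4, and let $Z_1$ be the rounding of $Y'+\hat V$ to a countable $r$-net. Then $\|Y-Z_1\|\le12001\,r$ and
$$I(Y;Z_1)\le I(Y;Y')+H(\hat V)\le I+12\,(I-\ell+2\Delta+2a+3).$$

*Step 2: reduce the information.* Apply Lemma 2 with $U=Z_1$, $Y_1=Y$ and $\lambda_1=\epsilon$. Take $Y_0$ independent of $U$, with law $P$ conditioned on a ball of radius $r$ and mass $m(r)$.

Both $Y_0$ and $\tilde Y_0$ lie in that ball, so $\|\tilde Y_1-Y_1\|\le2r/\epsilon$. Since $12001\,r+2r/\epsilon\le u$, the pair $(\tilde Y_1,Z_1)$ is admissible. Therefore
$$R\le(1-\epsilon)\ell+\epsilon\big(I(Y;Z_1)+a\big).$$

*Step 3: solve for $R$.* Letting $I\downarrow R$ gives
$$R-\ell\le\epsilon\big(13(R-\ell)+24\Delta+25a+36\big).$$
By (2), $\Delta\le d(r)\log(7/\epsilon)$. Since $\epsilon\le10^{-4}$,
$$R-\ell\le48\,\epsilon\log(7/\epsilon)\,d(r)+72\,\epsilon(1+a)\le d(r)+1 .$$

Choose an admissible pair with $I\le\ell+d(r)+2$. For some value $z$, the law of $Y$ given $Z=z$ has divergence at most $I$ from $P(\cdot\mid A)$. That law is carried by $B'=z+uB$, so $P(B'\mid A)\ge e^{-I}$. ∎

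Note that $e^{-d(r)}m(r)\ge F(r/e)$. Replacing $r$ by $er$, we see that whenever $P(A)\ge e^{-a}$,
$$P(B'\mid A)\ge e^{-2}F(r)\quad\text{for some ball }B'\text{ of radius }10^5(1+a)r. \tag{4}$$

### 3.3 Connection between PDD and optimal quantization

*Proof of Theorem 1. The PDD bound.* We have $\Psi_L\ge r_L^\nu(1-1/L)^L\ge r_L^\nu/4$. By (1), $(1-F(sr_L))^L\le e^{-s/2}$ for $s\ge1$, so $\Psi_L\le C_\nu r_L^\nu$.

*Converse.* Let $I(X;Z)\le\log L$ and $\delta=\mathbb E\|X-Z\|$. We may assume $0<\delta<\infty$. Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $\mathbb E\|X-X'\|\le2\delta$, and the law of $X-X'$ has divergence at most $\log L$ from that of $X_1-X_2$.

The function $\log F$ is concave. Let $\beta\ge0$ be a supergradient at $4\delta$. If $\beta=0$, then $F(4\delta)=1$. Otherwise,
$$\mathbb Ee^{-2\beta\|X_1-X_2\|}=\int_0^\infty2\beta e^{-2\beta s}F(s)\,ds\le2F(4\delta)e^{-4\beta\delta},$$
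and the variational inequality gives $-4\beta\delta\le\log L+\log(2F(4\delta))-4\beta\delta$.

In both cases $F(4\delta)\ge1/(2L)$. By (1), $F(32\delta)\ge1-e^{-2/L}\ge1/L$. So $\delta\ge r_L/32$, and Jensen's inequality gives the bound on $D(\log L)$.

*Achievability.* We choose balls in stages $j=1,2,\dots$, as long as $72j^2\le L$. Put $s_j=144j^2r_L$. By (1),
$$F(s_j)\ge1-e^{-72j^2/L}\ge36j^2/L .$$
Stage $j$ starts with uncovered probability at most $e^{-(j-1)}$. While the uncovered set $A$ has $P(A)>e^{-j}$, add the ball of radius $10^5(1+j)s_j$ supplied by (4).

Each new ball multiplies $P(A)$ by at most $\exp(-e^{-2}F(s_j))$. So the stage uses at most
$$\lceil e^2/F(s_j)\rceil\le9/F(s_j)\le L/(4j^2)$$
balls, and all stages together use fewer than $L/2$. Their centers, with the point $\mathbb EX$ added, form a codebook $\mathcal C$ of at most $L$ points.

We claim that
$$\Pr[\operatorname{dist}(X,\mathcal C)>Cj^3r_L]\le e^{-j}\qquad\text{for all }j\ge1 .$$
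For $72j^2\le L$ this holds by construction. For the other $j$, use the codeword $\mathbb EX$. By (1), $\mathbb E\exp(\|X_1-X_2\|/(4Lr_L))\le2e^{1/8}<e$, and by Jensen's inequality the same holds for $X-\mathbb EX$. Thus $\Pr[\|X-\mathbb EX\|>4L(j+1)r_L]\le e^{-j}$, where $L<72j^2$.

Summing over $j$ gives $D_L\le(Cr_L)^\nu\sum_{j\ge1}j^{3\nu}e^{1-j}$. ∎

### 3.4 Connection between PDD and latent dimension

Fix $r>0$, and put
$$t=C_1r,\quad C_1=280000,\qquad\eta=e^{-5-d(r)}m(r),\qquad K=\{x:P(x+tB)\ge\eta\}.$$

**Lemma 5.** The set $K$ is convex, $P(K)\ge0.95$, and $m(\Lambda t)\le\eta\,\Lambda^{C(1+d(r))}$ for all $\Lambda\ge2$.

*Proof.* Convexity follows from Prékopa–Leindler. If $P(K^c)\ge e^{-3}$, Proposition 2 gives a ball of radius $t/2$ that meets $K^c$ in probability at least $\eta$. Every point of that ball lies in $K$, a contradiction. So $P(K)\ge1-e^{-3}\ge0.95$.

It follows that $F(C_1r)\ge P(K)\,\eta\ge e^{-6-d(r)}m(r)$, and this holds for every $r$. Use it with $\Lambda t$ in place of $r$, and then use (2):
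$$m(\Lambda t)\le e^{6+d(r)}F(C_1^2\Lambda r)\le e^{6+d(r)}(C_1^2\Lambda)^{d(r)}m(r).\qquad∎$$

*Proof of Theorem 2.* Let $s\ge4t$. Take points of $K$ in a ball of radius $s$, with pairwise distances greater than $s/2$. Contract them toward one of their number by the factor $4t/s$. They remain in $K$, and the balls of radius $t$ around them are disjoint and lie in one ball of radius $9t$.

So there are at most $m(9t)/\eta\le9^{C(1+d(r))}$ points. A maximal family gives a cover, and hence $k(4t)\le C(1+d(r))$.

Conversely, let $A$ and $k$ be as in Definition 2, and put $s=4r$. Apply (4) repeatedly, with $a=2$ and with $s$ in place of $r$, to the uncovered part of $A$. At most $9/F(s)$ balls of radius $3\cdot10^5s$ cover a part of $A$ of probability at least $1/4$.

Now use the doubling property 21 times. Each use is at a radius of at least $r$. The covered part splits into at most $9e^{21k}/F(s)$ sets of diameter at most $s/e$. By Cauchy–Schwarz, $F(s/e)\ge F(s)e^{-21k}/144$, so $d(s)\le21k+5$. ∎

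**Corollary 1 (Latent dimension).**

(i) Suppose an autoencoder has a 1-Lipschitz encoder into an $n$-dimensional normed space, a $\gamma$-Lipschitz decoder, and mean error $\mathbb E\|X-\hat X\|\le r$. Then
$$n\ge\frac{d(32r)-5}{21\log(1+8\gamma)} .$$

(ii) For the Euclidean norm, projection on at most $C(1+d(r))$ principal components has mean squared error at most $Cr^2$.

*Proof.* (i) Let $A$ be the set where the error is at most $2r$, so $P(A)\ge1/2$. Let $s\ge8r$. The encoder maps a ball of radius $s$ into a ball of radius $s$, which is covered by $(1+8\gamma)^n$ balls of radius $s/(4\gamma)$. Decoding their centers covers the corresponding part of $A$ with radius $s/4+2r\le s/2$. Hence $k(8r)\le n\log(1+8\gamma)$, and Theorem 2 applies.

(ii) Assume $\mathbb EX=0$, and let the covariance $\Sigma$ have eigenvalues $\lambda_i$. Let $\Lambda$ be a large universal constant and put $S=\Lambda^2t^2$. If $\operatorname{tr}\Sigma\le S$, no components are needed. Otherwise choose $w$ with $\sum_i\min(\lambda_i,w)=S$. At most $S/w$ eigenvalues exceed $w$, and the others sum to at most $S$. It remains to bound $S/w$.

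Let $\Gamma$ have the eigenvectors of $\Sigma$ and eigenvalues $\min(1,\sqrt{w/\lambda_i})$, so that $\mathbb E\|\Gamma X\|^2=S$. The set $K\cap\{\|\Gamma x\|\le2\sqrt S\}$ has probability at least $1/2$. It therefore contains at least $1/(2m(2\Lambda t))$ points with pairwise distances greater than $2\Lambda t$.

Contract these toward one of them, $x_1$, by the factor $1/\Lambda$. The balls of radius $t$ around the new points are disjoint and each has mass at least $\eta$. They lie in $E=\{x:\|\Gamma(x-x_1)\|\le5t\}$. By Lemma 5,
$$-\log P(E)\le C(1+d(r))\log\Lambda. \tag{5}$$

We bound the left side from below by the usual passage from slicing to small-ball estimates. Let $\Sigma_E$ be the covariance of $\Sigma^{-1/2}X$ given $E$, and let $W=\Gamma\Sigma\Gamma$. Then
$$0\preceq W\preceq wI,\qquad\operatorname{tr}W=S,\qquad\operatorname{tr}(W\Sigma_E)\le25S/\Lambda^2 .$$
If exactly $n$ eigenvalues of $\Sigma_E$ are below $50/\Lambda^2$, then $\operatorname{tr}(W\Sigma_E)\ge50(S-nw)/\Lambda^2$. Hence $n\ge S/(2w)$.

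Project $\Sigma^{-1/2}X$ on those $n$ eigenvectors. By (D), the projection has density at most $C^n$. Given $E$, its differential entropy is at most $\frac n2\log(100\pi e/\Lambda^2)$. For $\Lambda$ large enough, data processing gives
$$-\log P(E)=\mathrm{KL}(P(\cdot\mid E)\,\|\,P)\ge n .$$
With (5), this yields $S/w\le C(1+d(r))$. ∎

### 3.5 Estimation from samples

By Theorem 1, predicting $D_L$ reduces to locating $r_L$. This takes only $\sqrt L$ samples.

**Corollary 2 (Closest pair).** Let $n\ge2$, $L=n^2$ and $\hat r=\min_{i<j\le n}\|X_i-X_j\|$. For every $M\ge8$,
$$\Pr[\hat r<r_L/M]\le2/M,\qquad\Pr[\hat r>CM^3r_L]\le2e^{-M/64}.$$

*Proof.* For every integer $L'\ge2$ and $s\ge1$, (1) gives $F(r_{L'}/s)\le4/(sL')$. The first claim follows by a union bound.

If $n<M$, the second claim follows from $\hat r\le\|X_1-X_2\|$ and (1). Otherwise put $L'=\lfloor L/M\rfloor$. The bound just stated gives $r_{L'}\le8Mr_L$. By Theorem 1 and Markov's inequality, there are $L'$ disjoint cells of diameter at most $CMr_L$ with total probability at least $1/2$.

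Except with probability $e^{-n/8}$, some number $j\ge n/4$ of the samples fall in these cells. By the birthday bound, they all fall in different cells with conditional probability at most $e^{-j(j-1)/(2L')}\le e^{-M/64}$. ∎

## 4. Examples

**Exponential coordinates.** Let $X$ have independent standard exponential coordinates, and use the maximum norm. Then $F(r)=(1-e^{-r})^N$. Theorem 1 gives
$$D_L^{1/\nu}\asymp-\log\big(1-L^{-1/N}\big),$$
uniformly in $N$ and $L\ge2$. This behaves as $\log(N/\log L)$ at low rates and as $L^{-1/N}$ at high rates.

**Random codebooks.** Take $N=1$ and $\nu=2$ in the same example, and draw $L$ codewords from the source. With probability $1/(L+1)$ the input exceeds all of them, and the gap is then a standard exponential variable. The mean distortion is therefore at least $2/(L+1)$, while $\Psi_L\asymp D_L\asymp L^{-2}$. So the PDD bound can be far from tight for the random codebooks for which it was derived, although it is tight for optimal ones.

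**Mixtures.** Let $X$ be zero with probability $1/2$ and standard Gaussian otherwise. Then $F(0)=1/4$, so $\Psi_L$ decays exponentially in $L$, while $D_L$ decays polynomially. Log-concavity therefore cannot simply be dropped. See [3] for related examples.

## 5. Conclusions

For log-concave sources, the height of the PDD gives the optimal distortion at every codebook size, and its slope gives the intrinsic dimension at every scale. Both statements hold in every norm, with constants independent of the ambient dimension. The constants in our achievability bounds are large and we have not optimized them. Their best values remain open.
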